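# How Far Must a Threshold Policy Look? Globally Near-Optimal Distributed Persistent Monitoring on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that move on a connected undirected graph of at least $N+2$ targets to minimize the long-run average of linearly growing target uncertainties. One agent can empty any single target, and the total load is below the team's capacity. Distributed threshold policies for this problem use no memory, clock or communication. We determine how far they must look to match the best centralized schedule. If at least $N+2$ targets are visible from every node, then for each initial state and each $\epsilon>0$, finitely many thresholds on the visible uncertainties attain the centralized optimum within $\epsilon$, even under sufficiently small persistent perturbations. Hence $N+1$ hops suffice on every graph. If agents can also count the agents at visible nodes, a single $(N+1)$-hop policy, with thresholds on normalized uncertainties and their differences, is within $\epsilon$ of the optimum from every initial state. The depth $N+1$ is exact. For every $N$ there is an instance on which all deterministic memoryless $N$-hop policies stay a positive distance from the optimum, and with $N-1$ hops the worst-case ratio to the optimum is unbounded. The number of thresholds we use depends on the instance and on $\epsilon$.

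## I. Introduction

In persistent monitoring, a team of mobile agents must keep returning to targets whose uncertainty grows while they are unattended. Zhou, Cassandras, Yu and Andersson [1] posed this problem on a graph and proposed a distributed controller. An agent compares the uncertainties of its own node and of the adjacent nodes with thresholds, and these comparisons alone decide when it leaves and where it goes. Infinitesimal Perturbation Analysis (IPA) then tunes the thresholds to a local optimum within the family. How much the family itself loses was left open. The one comparison with dynamic programming in [1] gave costs of $36.20$ and $31.15$, and the authors suggested multi-step look-ahead as the next step.

Later work improved the initialization of the thresholds [2] or replaced them by distributed receding horizon control [3]. On a line, the centralized IPA gradient can be recovered from local events and one non-local event [4]. None of these results compares a distributed controller with the global optimum. For fluid queues with setup times, one can first choose a periodic orbit and then design a feedback law that converges to it [5]. This approach gives near-optimal protocols for one server under a peak criterion [6]. It also gives an optimal cyclic protocol for a two-server network whose servers exchange notification bits [7]. Such protocols keep track of their position in the cycle, which the agents of [1] cannot do.

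This paper determines the look-ahead at which memoryless distributed control becomes as good as centralized control in long-run average cost. Under Assumption 1 below, the answer is $N+1$ hops, independently of the number of targets.

1. If $N+2$ targets are visible from every node, then for a given initial state, upper and lower thresholds on the visible uncertainties come arbitrarily close to the centralized optimum (Theorem 1). The policy tolerates small persistent errors in the rates and travel times.
2. If agents see $N+1$ hops and also count the agents at the nodes they see, one threshold policy comes arbitrarily close from every initial state (Theorem 2). It is self-stabilizing in the sense of Dijkstra [8].
3. If at most $N$ targets are visible from some node, the rates can be chosen so that every deterministic memoryless policy loses an arbitrarily large factor (Theorem 3). This applies to the controller of [1] with two agents on a path. Even $N$ hops can leave a positive gap (Theorem 4).

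The construction uses the targets as memory. The normalized uncertainties of two unattended targets grow at the same rate. Their difference is therefore a stored number, set by the agent that left last, and either one serves as a clock. An agent that sees $N+2$ targets always sees such a pair. Storing memory in real-valued features of a configuration is a known technique for oblivious robots [9], [10]. The difficulty here is that the storage is also the cost, is overwritten by the work of other agents, and may start with arbitrary contents.

Section II states the problem. Section III shows how to turn a schedule into thresholds. Sections IV and V treat given and arbitrary initial states. Section VI gives the counterexamples, and Section VII concludes.

## II. Problem formulation

Let $G=(V,E)$ be a connected undirected graph with $M$ nodes (targets) and travel times $\ell_{ij}>0$, shared by $N$ agents.

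**Target uncertainty model.** Let $N_i(t)$ be the number of agents at node $i$. As in [1], the uncertainty $R_i\ge0$ obeys $\dot R_i=A_i-B_iN_i$, except that it stays at zero when this rate would make it negative.

**Assumption 1.** $M\ge N+2$, $\;0<A_i<B_i$ for all $i$, and $\sum_iA_i/B_i<N$.

This assumption holds throughout. Put $x_i=R_i/A_i$ and $\beta_i=B_i/A_i$. Node $i$ is *occupied* if $N_i\ge1$ and *empty* if $x_i=0$. The value $x_i$ rises at unit rate while $i$ is unoccupied and does not rise otherwise. With $I_i(s,t)=\int_s^t(1-\beta_iN_i)$,

$$x_i(t)=\max\Big\{x_i(0)+I_i(0,t),\ \max_{0\le s\le t}I_i(s,t)\Big\}.\tag{1}$$

**Agent model.** An initial state specifies the agents' nodes and $x(0)\ge0$. A *schedule* gives each agent a walk in $G$ and a nonnegative dwell time at each visit.

**Objective function.** Let $J_T=\frac1T\int_0^T\sum_iR_i\,dt$. The centralized optimum $J^*$ is the infimum of $\liminf_TJ_T$ over all schedules and initial states. The cost of a policy from an initial state is $J=\limsup_TJ_T$.

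**Distributed control.** Fix a depth $h$, and let $V_i$ be the set of nodes within $h$ edges of $i$, including $i$. A *policy of depth $h$* gives each agent, at each node $i$, a finite ordered list of rules. A rule consists of a closed condition on $(x_j)_{j\in V_i}$ and a neighbor of $i$. The agent leaves as soon as a condition holds, following the first such rule. In a policy *with counts*, the list may also depend on $(N_j)_{j\in V_i}$.

In a *threshold policy*, each condition is a finite and/or combination of non-strict inequalities comparing some $x_j$ or $x_j-x_k$ with a constant. In a *box policy*, each condition only places upper and lower bounds on individual $x_j$, and counts are not used. The controller of [1] is a box policy of depth one with one rule per outgoing edge.

Simultaneous events are ordered as follows. Arrivals come first. Nodes are then examined one at a time, in any order, until nobody leaves. Agents at the same node decide together.

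## III. From schedules to thresholds

**Reference tour.** We first construct a simple motion of the whole team that erases the past. Take a spanning tree $\mathcal T$ rooted at a leaf. Let $u$ be a deepest leaf and $w$ its parent. Choose a closed walk $v_0,v_1,\dots,v_L=v_0$ that uses each edge of $\mathcal T$ once in each direction and begins as follows.

- If $w$ has another child $u'$, put $o=w$ and begin with $o,u,o,u',o$.
- Otherwise put $u'=w$, let $o$ be the parent of $w$, and begin with $o,u',u,u',o$.

In both cases $v_3=u'$, and $v_4,\dots,v_L$ contain exactly the nodes other than $u,u'$. This feature is used in Section V.

*Step $s$* (modulo $L$) consists of the team's trip from $v_{s-1}$ to $v_s$, of duration $\ell_s$, and its dwell $d_s$ at $v_s$. If $v_s$ was left empty at its previous visit, emptying it again takes time $(\Lambda d)_s+c_s$. Here $c_s$ does not depend on $d$, and

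$$(\Lambda d)_s=\frac1{N\beta_{v_s}-1}\sum_{s'}d_{s'},$$

where $s'$ runs over the steps strictly between the two visits.

**Lemma 1.** *The spectral radius of $\Lambda$ is less than one.*

**Proof.** By the Perron–Frobenius theorem, the spectral radius $\rho$ has an eigenvector $d\ge0$. Let $D_v=\sum_{s:v_s=v}d_s$ and $D=\sum_vD_v>0$. Summing over the visits to $v$ gives $\rho(N\beta_v-1)D_v=D-D_v$. If $\rho\ge1$, then $D_v\le D/(N\beta_v)$. Summing over $v$ contradicts Assumption 1. ∎

Fix $Q\ge\max\{4,2\max_sc_s\}$ and $d=Q(I-\Lambda)^{-1}\mathbf 1$. Then $d_s\ge Q$ and $\Lambda d=d-Q\mathbf 1$. The periodic motion with these dwell times, in which every visit ends with an empty node, is the *reference tour*. Each node is empty during at least the last $Q/2$ time units of each visit. Let $\xi$ be the state one time unit before the departure from $v_0$, and put $\delta_0=Q^2/(2\max_sd_s)$.

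**Lemma 2.** *Suppose the team follows the walk. At each step it waits until the node is empty and the dwell $d_s$ has elapsed, and then waits for a further delay. Suppose the delays are at most $K$ in the first $L$ steps and at most $\delta\le\delta_0$ afterwards. Then, after a time bounded in terms of $K$ and $\max_ix_i(0)$, each visited node is empty by the end of the dwell $d_s$.*

**Proof.** Let $g_n$ be the excess of the $n$th dwell over $d_n$. The first $L$ excesses are bounded, and these steps leave every node empty once. After that,

$$g_n\le[(\Lambda g)_n-Q/2]^++\delta,$$

where $\Lambda$ acts on the preceding excesses. Put $\lambda=\max_s(1-Q/d_s)<1$. If $H\ge\delta/Q$ bounds $g_n/d_n$ on $L$ consecutive steps, then $\max\{\lambda H,\delta/Q\}$ bounds it on the next $L$, because $\delta\le Q/2$. After boundedly many tours, $H\le Q/(2\max_sd_s)$. From then on $(\Lambda g)_n\le Q/2$, which is the claim. ∎

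Taking zero delays shows that the agents can gather and reach $\xi$ exactly from any state, at a time and cost bounded in terms of $\max_ix_i$.

**Lemma 3.** *For every $\epsilon>0$ there is a finite schedule from $\xi$ to $\xi$, called a loop, with average cost at most $J^*+\epsilon$.*

**Proof.** Let $a>0$ be small, and take a schedule and initial state with $\liminf J_T\le J^*+a$. Multiply all durations, including travel times, and the initial uncertainties by $1+a$. The resulting trajectory $\tilde x$ has lower average cost at most $c=(1+a)(J^*+a)$.

Starting from $\xi$, move the agents to the initial nodes of this schedule. Then follow its departure times, but travel at the true speed. Each arrival gives its node at least $a\min\ell_{ij}$ extra service time. By (1), a node with infinitely many arrivals eventually satisfies $x_i\le\tilde x_i$. Any other node is eventually always occupied, since the cost is finite, and so becomes empty. Hence the lower average cost is at most $c$.

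Choose a large $T$ with $J_T\le c+a$. At some time in $[(1-a)T,T]$ we have $\sum_iR_i\le(c+a)/a$. Return from there to $\xi$, at a cost bounded independently of $T$. Taking $a$ small and then $T$ large proves the lemma. ∎

**Making departures recognizable.** The rest of this section uses the following condition. By connectivity it holds for $h=N+1$.

**Assumption 2.** $|V_i|\ge N+2$ for every $i$.

A *departure* is an event in which one agent, or the whole team together, leaves a node. A finite schedule is *regular* if all dwell times are positive and distinct departures have distinct times. Any finite schedule becomes regular if its $m$th departure is delayed by $ma$ for a small $a>0$. By (1), small changes of departure times change $x$ only slightly. Agents stay where they are after their last arrival.

A *breakpoint* is the initial time, an arrival, a departure, or a time when some $x_j$ reaches zero. Let $Z(t)$ be the finite set of all differences $x_j-x_k$, $j\ne k$, at breakpoints strictly before $t$. The *view* from $i$ is the vector $(x_j)_{j\in V_i\setminus\{i\}}$.

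**Lemma 4.** *Let Assumption 2 hold, and let $\Phi=-\Phi$ be a finite set. The departure times of a regular schedule can be changed by arbitrarily small amounts so that, for every departure, from a node $i$ at a time $t$:*

*(a) $x_i(t)-x_k(t)\notin\Phi\cup Z(t)$ for every unoccupied node $k$;*

*(b) the view from $i$ at $t$ occurs at no other time at which $i$ is occupied;*

*(c) no arrival occurs at $t$.*

**Proof.** Fix the departures in chronological order. For the next one, choose a small open interval $I$ near its scheduled time that contains no breakpoint when the departure is postponed. We show that all but finitely many $t\in I$ are admissible. Property (c) is immediate. For unoccupied $k$, the difference $x_i-x_k$ is strictly decreasing on $I$, so (a) excludes finitely many points.

Property (a) has the following consequence. Suppose $j$ and $k$ are both unoccupied on a maximal interval beginning at $t_0$. There $x_j$ is strictly increasing and $x_j-x_k$ is constant. If $t_0>0$, a departure occurred at $t_0$, so this constant is not the value of $x_j-x_k$ at any breakpoint before $t_0$. Since $x_j-x_k$ is affine between breakpoints, it takes this value only finitely often before $t_0$.

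For (b), first consider times $t'<t$. Take $j,k\in V_i$ unoccupied on $I$, with $t_0$ as above. Times in $[t_0,t)$ have a smaller $x_j$. Only finitely many times before $t_0$ have the same $x_j-x_k$, and each excludes at most one $t\in I$.

Now let $t'>t$, once all departures are fixed. Take $j,k\in V_i$ unoccupied at $t'$, with the corresponding $t_0$. If $t\ge t_0$, then $x_j(t)<x_j(t')$. Otherwise $t$ is a breakpoint before $t_0$, and the values of $x_j-x_k$ differ. ∎

**Triggers.** Call the resulting trajectory *nominal*. Let departure $e$ occur from node $i$ at time $t_e$, and put $x^e=x(t_e)$. Choose as its *clock* a node $k_e\in V_i$ that is unoccupied just before $t_e$. The *trigger* of $e$ is the rule that sends the agents of $e$ to their next node when

$$|x_j-x^e_j|\le\eta\quad\text{for all }j\in V_i,\qquad x_{k_e}\ge x^e_{k_e}.\tag{2}$$

A *$\nu$-perturbation* changes the initial $x$, the rates $A_i,B_i$ (which may become measurable functions of time), and the duration of each trip by at most $\nu$. The policy keeps the nominal $A_i$ in the definition of $x_i$.

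**Lemma 5.** *Assume (b) and (c), and fix a finite horizon. For sufficiently small $\eta$, and then sufficiently small $\nu$, the triggers produce exactly the nominal sequence of departures under every $\nu$-perturbation. The departure times and $x$ stay within $O(\nu)$ of their nominal values.*

**Proof.** Let $r>0$ be less than half the distance from any departure time to any other arrival or departure time. By (b) and compactness, for small $\eta$ the nominal view from an occupied $i$ is within $2\eta$ of its value at $t_e$ only when $|t-t_e|\le r$. On that interval, $x_{k_e}(t)-x^e_{k_e}=t-t_e$.

Suppose the departures before $e$ occurred within $O(\nu)$ of their nominal times. By (1), with the perturbed rates in $I_i$, the state stays within $O(\nu)$ of the nominal one until the next departure or time $t_e+O(\nu)$, whichever is first. No later trigger is met in this period. An earlier trigger can be met only near its own time, when its agents have left and not yet arrived anywhere. The trigger of $e$ is first met when its clock reaches $x^e_{k_e}$, at time $t_e+O(\nu)$. Induction completes the proof. ∎

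## IV. Analysis for a given initial state

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every initial state and every $\epsilon>0$ there are a box policy of depth $h$ and a $\nu>0$ such that $J\le J^*+\epsilon$ under every $\nu$-perturbation. In particular, this holds with $h=N+1$ on every graph.*

**Proof.** Drive the team to $\xi$. Then perform a reference tour $\mathcal B$, many copies of a loop for $\epsilon/4$, and a second reference tour $\mathcal B'$. Each tour consists of $L$ team departures, from $v_0,\dots,v_{L-1}$. Use enough copies that the part after $\mathcal B$ has average cost at most $J^*+\epsilon/2$.

Make this schedule regular. Apply Lemma 4 up to and including the first departure of $\mathcal B'$. Its time $\tau$ can be any point of an interval $I$, with finitely many exceptions. Give the other departures of $\mathcal B'$ the same offsets from the first as in $\mathcal B$.

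The changes are small, so every departure of both tours leaves an empty node. The state at the last departure of a tour is thus determined by the offsets, and it is the same for $\mathcal B$ and $\mathcal B'$. The part between these two instants can be repeated forever.

**Closing the cycle.** We must extend property (b) to the visit of $\mathcal B'$ to $i=v_s$, for $1\le s<L$. In both tours, use $p=v_{s-1}$ as the clock for this visit.

If every node of $V_i\setminus\{i\}$ has already been left during $\mathcal B'$, the views during the visit copy those of the corresponding visit of $\mathcal B$. The two visits then share one trigger.

Otherwise, some $k\in V_i\setminus\{i\}$ has been unoccupied since the left endpoint $t_0$ of $I$. The value $x_k$ distinguishes all times from $t_0$ to the end of the visit. It remains to compare with times before $t_0$. During the visit, $x_k-x_p$ equals $\tau$ plus a constant. For all but finitely many $\tau$, no view of the visit therefore equals the view at a departure before $t_0$. At the end of the visit, $x_p$ has a positive value independent of $\tau$. It took that value only finitely often before $t_0$, because its slope is nonzero whenever it is positive. Each such time excludes at most one $\tau$.

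Fix an admissible $\tau$. Property (b) now holds except between corresponding departures that share a trigger. The proof of Lemma 5 applies without change to the initial part and to one period.

**Errors do not accumulate.** Under a small perturbation, every departure of a tour still leaves an empty node. Each one after the first occurs when the previously visited node reaches a fixed level. The offsets, and hence the state at the last departure of the tour, are therefore within $C\nu$ of nominal. The constant $C$ does not depend on the error at the start of the period. For small $\nu$, Lemma 5 applies to every period in turn, and the average cost changes by $O(\nu)$. ∎

**Remark 1.** If every node has at least $N+1$ neighbors, Theorem 1 holds with $h=1$. The information used in [1] is then sufficient, provided several rules per edge are allowed. For one agent, this covers every graph without leaves.

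## V. Analysis for arbitrary initial states

From an arbitrary state, triggers may never be met, or they may be met by accident and lead to further accidents. We add two rules that gather the team and restore the state $\xi$. No agent can check that this has succeeded on the whole graph, so success must be inferred from a local view.

**Assumption 3.** $h\ge2$, and every node $i$ lies in a set $S_i$ of $N+2$ nodes that are pairwise within $h$ hops.

This implies Assumption 2. It holds for $h=N+1$, with $S_i$ any connected set of $N+2$ nodes containing $i$.

**The plan.** Fix a loop for $\epsilon/4$. Let $K$ exceed by two the largest $x_i$ on the loop and on the reference tour. Let $\Phi$ be the set of differences $x_j-x_k$, $j\neq k$, at the departures of the reference tour.

The *plan* starts at $\xi$, performs one reference tour and $n$ loops, and ends with the team at $o$. Make it regular and apply Lemma 4, keeping $x_i\le K-1$ until the last arrival. Its first departure is a team departure, called the *launch*. We place it slightly earlier than in the reference tour. Note that $K$ does not depend on $n$.

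Let $Z$ be the set of differences at all breakpoints of the plan, and put $\mathcal C=Z\setminus\Phi$ and $\delta=6\eta M|\mathcal C|$. Choose $\eta<1$ so small that

- Lemma 5 applies until $K+1$ time units after the last arrival;
- $\delta\le\delta_0$;
- distinct elements of $Z\cup\Phi$ differ by more than $L\delta+4\eta$.

The state is *clean at $i$* if, for all $j\ne k$ such that $i,j,k$ are pairwise within two hops (one of $j,k$ may be $i$),

$$\max\{x_j,x_k\}\ge K\quad\text{or}\quad\operatorname{dist}(x_j-x_k,\mathcal C)\ge3\eta.\tag{3}$$

An agent at $i$ uses the following rules, in this order.

**Rule 1 (trigger move).** Use the triggers (2), requiring also that the counts on $V_i$ equal those just before the nominal departure. For the launch, replace $\eta$ by a much smaller $\eta_0$.

**Rule 2 (gathering move).** If $N_i<N$, $i\ne o$, and $x_j\ge K$ for every unoccupied $j\in V_i$, move one edge along $\mathcal T$ toward $o$.

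**Rule 3 (tour move).** Suppose $N_i=N$, $x_i=0$, and the state is clean at $i$. If $v_s=i$, the node $v_{s-1}$ has the smallest $x$ among the neighbors of $i$ in $\mathcal T$, and $x_{v_{s-1}}\ge\ell_s+d_s$, move to $v_{s+1}$. All agents break ties in the same way.

We will use the following property of the plan.

**(P)** *Suppose the plan has the whole team at $i$ at some time after the launch, and $p$ is a neighbor of $i$. Then there are distinct $j,k\ne i$, with $i,p,j,k$ pairwise within two hops, such that $x_j-x_k\in\mathcal C$.*

To see this, let $j$ be the node from which some agent came. Take $k=p$ if $p\neq j$, and otherwise take a third node adjacent to $i$ or $p$. The later of $j,k$ to be vacated was vacated during the plan, so Lemma 4(a) gives (P).

**Lemma 6.** *From every initial state, tour moves occur at arbitrarily late times.*

**Proof.** Suppose there is none after $t_0\ge0$. Let the trigger of $e$ fire at node $i$ at a time $t>t_0+K$. Two nodes $j,k\in S_i$ are unoccupied, both actually and at $e$ in the plan. Their values are below $K$, so both were occupied after $t-K$. Say $j$ was vacated last.

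At that move, $k\in V_j$ was unoccupied and $x_k<K$, so Rule 2 did not apply. The move therefore used the trigger of some departure $e'$ from $j$, at which $k$ is unoccupied in the plan. The difference $x_j-x_k$ has been constant since. Hence its nominal values at $e$ and $e'$ differ by at most $4\eta$, and so they are equal. By Lemma 4(a), $e$ is not earlier than $e'$ in the plan. Also $e\ne e'$, because $j$ is occupied at $e'$.

Thus every firing after $t_0+K$ is preceded, within time $K$, by the firing of an earlier trigger of the plan. By induction, the $m$th trigger never fires after $t_0+mK$.

Eventually only gathering moves remain, and there are finitely many of them. The agents then stay still, and all unoccupied nodes grow without bound. If the agents are together, Rule 3 eventually applies. Otherwise Rule 2 eventually applies to an agent outside $o$. Both cases are contradictions. ∎

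**Lemma 7.** *After a tour move at a positive time, the team follows the walk by tour moves until a launch occurs. The time until the launch is bounded in terms of $K$ and the current $\max_ix_i$, independently of $n$.*

**Proof.** Let the team move from $p$ to $i$. It left $p$ empty, so $p$ has the strictly smallest value among the nodes other than $i$. Rule 3 therefore identifies the correct step and requires the dwell $d_s$. Rule 2 does not apply.

Suppose a trigger other than the launch fires at $i$. Its counts place the whole team at $i$ in the plan. By (P), some pair $j,k\ne i$ then has values below $K$ and a difference within $2\eta$ of $\mathcal C$. When the team left $p$, this pair had the same difference and smaller values. That contradicts cleanness at $p$. So the next move is a tour move or a launch.

Suppose no launch has yet occurred. Waiting for a clean state delays a step by at most $K$. After $L$ steps, every pair of unoccupied nodes within two hops satisfied (3) when the later of them was vacated, and it still does. Only pairs $(i,k)$ can then cause a delay. Each such pair and each element of $\mathcal C$ forbid a time interval of length $6\eta$, so the delay is at most $\delta$.

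By Lemma 2, after a bounded time every dwell exceeds $d_s$ by at most $\delta$. One tour later, all differences at the end of the dwell $d_s$ are within $L\delta$ of $\Phi$. The state is then clean, and the delays vanish. After one more tour the team is exactly on the reference tour, where it meets the launch trigger. ∎

Call a launch *accurate* if all $M$ coordinates of $x$ are within $3\eta_0$ of their nominal launch values.

**Lemma 8.** *If a launch occurs at a time $t>K$, then an accurate launch occurs in $(t-K,t]$.*

**Proof.** At time $t$, the nodes $u,u'\in V_o$ are unoccupied and have values below $K$. Consider the move that vacated the later of them, at a time $t'>t-K$. The other node was visible, unoccupied and below $K$, so Rule 2 did not apply. The difference $x_u-x_{u'}$ has been constant since $t'$ and is within $2\eta_0$ of $\Phi$. By Lemma 4(a), a trigger would have left it within $2\eta$ of $\mathcal C$. So the move was a tour move.

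That move left its node empty, and the launch condition gives $x_{u'}<x_u$. The node was therefore $u'$. Since $u$ was not visited afterwards, the move began step 4.

Let $t_1\le t$ be the first launch after $t'$. By Lemma 7, the team follows the walk until $t_1$. It visits neither $u$ nor $u'$, so $t_1$ lies in one of the steps $4,\dots,L$. For small $\eta_0$, the launch condition forces $v_{L-1}$ to have the smallest value among the tree neighbors of $o$. Hence this step is $L$.

At $t_1$, the total elapsed time $x_{u'}$ and the duration $x_{v_{L-1}}$ of the last step are each within $\eta_0$ of nominal. No intermediate step is shorter than in the reference tour, so their total excess is at most $2\eta_0$. Every node other than $u,u',o$ was last left empty in one of these steps, and its value is therefore within $3\eta_0$ of nominal. The launch condition checks $u,u',o$ directly. ∎

**Theorem 2.** *Let Assumptions 1 and 3 hold. For every $\epsilon>0$ there is a threshold policy of depth $h$ with counts such that $J\le J^*+\epsilon$ from every initial state. In particular, this holds with $h=N+1$ on every graph.*

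**Proof.** Lemmas 6–8 give an accurate launch. For small $\eta_0$, the induction of Lemma 5 shows that the team then follows the plan with error $O(\eta_0)$. The counts required by each trigger are correct, because no other arrival or departure lies within $r$ of it. Rule 2 does not interfere, since every agent sees an unoccupied node below $K$. Rule 3 does not interfere, since by (P) the state is not clean when the team is together.

After the plan, the team waits at $o$. By Lemma 4(b), no trigger fires. A tour move occurs within a bounded time, and Lemma 7 then gives a launch within a bounded time. For large $n$ the previous launch was more than $K$ earlier, so Lemma 8 shows that the new one is accurate.

The trajectory thus alternates between executions of the plan and intervals whose duration and cost are bounded independently of $n$. Choose $n$ large, then the changes in Lemma 4 small, then $\eta$, and finally $\eta_0$. The average cost is then at most $J^*+\epsilon$. ∎

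## VI. Counterexamples for shorter look-ahead

The bounds in this section hold for all policies of Section II, with counts and arbitrary closed conditions, and for every initial state.

Both examples have travel times at least one and a *core* of $N$ nodes $1,\dots,N$ with $A_m\ge1$ and $\beta_m\ge2$. Nodes $2,\dots,N$ have very large rates and are called *heavy*. The team is *at rest* if every core node is occupied and empty. A *rest period* is a maximal interval of positive length on which this holds.

**Lemma 9.** *If $t\ge3$ and the core contributes less than $1/8$ to $\int_{t-3}^{t+3}\sum_iR_i$, then $t$ lies in a rest period. Consequently, the time in $[0,T]$ outside rest periods is at most $3$ plus $48$ times the integrated core cost on $[0,T+3]$.*

**Proof.** If $x_m(s)\ge1/2$, then $\int_{s-1/2}^sx_m\ge1/8$. So all core values are below $1/2$ on $[t-2,t+2]$. For each $s$ in this interval, every core node is visited during $(s-1/2,s]$. An agent can visit only one node in such a window, so every agent visits a core node in it.

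A trip in progress during $[t-1,t+1]$ would contain such a window. Hence the agents stay on distinct core nodes throughout $[t-1,t+1]$ and empty them by $t-1/2$. The second claim follows by integrating over $t$. ∎

**Seeing at most $N$ targets.** An agent at rest may then have no clock.

**Theorem 3.** *Fix a graph with $M\ge N+2$ and a depth $h$ such that $|V_i|\le N$ for some $i$. For every $c$ there are rates satisfying Assumption 1 for which every policy of depth $h$ has $J\ge cJ^*$.*

**Proof.** Rescale time so that all travel times are at least one. Label $i$ as node 1 and choose a core containing $V_1$. For large $P$, put $A_1=1$, $A_m=P^2$ at heavy nodes, $A_j=P^{-2}$ outside the core, and $\beta_j=2P$ everywhere.

Keep one agent on each heavy node. Let the last agent stay at node 1, except for one tour of the graph every $P$ time units, with unit dwell times. This gives $J^*=O(1/P)$.

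Under a policy, the agent at node 1 has a constant observation during a rest period, so it is never the first to leave. A rest period of length $\tau$ can end only with a departure from a heavy node, which then stays unoccupied for at least one time unit. That node and any one node outside the core together cost at least

$$P^2/2+\tau^2/(2P^2)\ge\tau.$$

These charges are disjoint for different rest periods. A period cut off by the horizon costs at least $\tau-P^2/2$. Together with Lemma 9, this gives $J\ge1/49$. ∎

**Seeing $N+1$ targets.** The agent now has a clock, but it can vary its waiting time in only a few ways unless it leaves the clock node partly unserved.

**Theorem 4.** *For every $N\ge1$ there is an instance on a tree with $N+3$ nodes, satisfying Assumption 1, for which the infimum of $J$ over policies of depth $N$ is strictly larger than $J^*$.*

**Proof.** Take a path $1,2,\dots,N,z$ with unit travel times, and attach leaves $y_1,y_2$ to $z$ with travel time $N$. Then $V_1=\{1,\dots,N,z\}$. For small $\alpha>0$, put

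$$b=8N^2,\quad q=2N+4,\quad P=P_1=\alpha^{-2},\quad P_2=(1+1/q)P,$$

$$A_1=1,\quad A_z=\alpha/P^2,\quad A_{y_s}=2b/P_s^2.$$

Heavy nodes have $A_m=W=\alpha^{-6}$, and all nodes have $\beta_j=\alpha^{-6}$. Asymptotic notation refers to $\alpha\to0$ with $N$ fixed, uniformly over policies.

Consider the pattern $\mathbb Z\cup(\varphi+(1+1/q)\mathbb Z)$, which has period $q+1$. Let $\mu(\varphi)$ be the time average of the time elapsed since its latest point. This function is continuous. Put

$$\mu=\inf_\varphi\mu(\varphi),\qquad c_0=2b\Big(1+\frac q{q+1}\Big),\qquad\gamma=\frac1{10q(q+1)}.$$

It suffices to prove that

$$PJ^*\le c_0+\alpha(\mu+\gamma/2)+o(\alpha),\qquad PJ\ge c_0+\alpha(\mu+\gamma)-o(\alpha).\tag{4}$$

*Step 1: a centralized schedule.* Choose $\varphi$ with $\mu(\varphi)\le\mu+\gamma/2$ and with the two progressions disjoint. Keep the heavy nodes occupied. Send the remaining agent from node 1 to $y_1$ and to $y_2$ at the points of the respective progressions, scaled by $P$. A dwell of $3\alpha^4$ empties $z$ or a leaf. Each round trip costs $b+O(\alpha^4)$ at node 1, and $y_s$ costs at most $b$ per period $P_s$. Node $z$ has average cost $\alpha(\mu(\varphi)+o(1))/P$. This proves the first bound in (4).

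For the second, fix a policy and a large horizon $T$. We drop terms that stay bounded as $T\to\infty$. We may assume

$$TJ_T\le(c_0+\alpha(\mu+1))\,T/P.\tag{5}$$

A *gap* is a maximal interval in which a leaf is unoccupied. An *event* is the arrival that ends a gap.

*Step 2: each event costs the core nearly $b$.* Put $\sigma=\alpha^2$. Call an event at $t$ *ordinary* if all heavy nodes have $x_m<\sigma$ throughout $[t-10N,t+10N]$. Any other event has a heavy cost of at least $W\sigma^2/2\to\infty$ within time $11N$ of it. Only $O(1)$ events lie within $11N$ of a given time, so the heavy cost pays at least $b$ for each such event.

Near an ordinary event, the heavy nodes are visited by $N-1$ distinct agents in every window of length $\sigma$. Two agents therefore cannot both avoid the heavy nodes throughout such a window.

Suppose node 1 is occupied at a time $s\in(t-2N,t]$. Then the agents visit the nodes $1,\dots,N$, one each, during $[s-\sigma,s]$. They visit $2,\dots,N$ and a leaf, one each, during $[t,t+\sigma]$. So every edge between node 1 and that leaf is crossed during $[s-\sigma,t+\sigma]$. These crossings have total length $2N$ and overlap pairwise by at most $\sigma$. Hence $t-s\ge\omega$ for some $\omega=2N-O(\sigma)$, which we take to be at most $2N-\sigma$. The same argument applies to $s>t$. Node 1 is therefore unoccupied on $(t-\omega,t+\omega)$.

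Ordinary events are at least $\omega$ apart. Indeed, one agent needs time $2N$ between arrivals at leaves, and each arriving agent avoids the heavy nodes for time $N$ on both sides of its event. Thus $k$ consecutive ordinary events with overlapping $\omega$-neighborhoods leave node 1 unoccupied for at least $(k+1)\omega$. This costs at least

$$(k+1)^2\omega^2/2\ge2k\omega^2=k(b-O(\sigma)).$$

*Step 3: the gaps are nearly periodic.* By Step 2 and (5), there are $O(T/P)$ events. By Lemma 9, the leaves are occupied for a total time $O(T/P)$. A gap of length $g$ at $y_s$ costs at least $bg^2/P_s^2$, and

$$b+bg^2/P_s^2=2bg/P_s+b(1-g/P_s)^2.$$

Let $F$ be the core cost incurred more than $11N$ away from all events. Summing gives

$$TJ_T\ge(c_0-o(\alpha))\frac TP+b\sum_{\text{gaps}}\Big(1-\frac g{P_s}\Big)^2+F+A_z\int_0^Tx_z\,dt.\tag{6}$$

By (5), both the sum and $F$ are $O(\alpha T/P)$.

Divide $[0,T]$ into windows of length $(q+1)P$. Call a window *good* if, on it and its two neighbors, the following hold:

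- every gap meeting them has $|1-g/P_s|\le\alpha^{1/4}$;
- their contribution to $F$ is below $1/8$;
- their heavy cost is below $W/2$.

A gap with $\Delta=|1-g/P_s|>\alpha^{1/4}$ spoils $O(1+\Delta)=O(\Delta^2/\sqrt\alpha)$ windows. Hence a fraction $1-O(\sqrt\alpha)$ of the windows is good.

In and around a good window, the events lie within $o(P)$ of a translated pattern scaled by $P$. By Lemma 9, the team is at rest except within $11N+3$ of the events. During a rest period, $x_z$ equals its starting value $r$ plus the elapsed time. The elapsed times alone contribute at least $((q+1)\mu-o(1))P^2$ to $\int x_z$ over the window.

*Step 4: node $z$ must be left partly unserved.* In one period of the pattern, the lags from a $y_2$-event back to the latest $y_1$-event take $q$ values, spaced by $1/q$ modulo one. At least $q/2=N+2$ of them lie in $[1/4,3/4]$. All but at most one of the corresponding intervals lie inside the window. So the window contains $N+1$ rest periods of length at least $P/5$, whose lengths differ pairwise by at least $P/q-o(P)$.

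Each of these periods is ended by the agent at node 1, since a departure from a heavy node would cost $W/2$. Only $x_z$ varies in that agent's observation. If it is agent $a$, it leaves when $x_z$ first enters a fixed closed set $D_a$. If $r\le P/(2q)$, it therefore leaves at the level

$$\theta_a=\min\big(D_a\cap[P/(2q),\infty)\big),$$

and the length of the period lies in $[\theta_a-P/(2q),\theta_a]$. This can hold for at most one of our periods per agent.

So one of the $N+1$ periods has $r>P/(2q)$. It adds at least $P^2/(10q)=(q+1)\gamma P^2$ to $\int x_z$. Summing over the good windows gives

$$A_z\int_0^Tx_z\,dt\ge\alpha(\mu+\gamma-o(1))\,T/P.$$

With (6), this proves the second bound in (4). ∎

Theorems 1, 2 and 4 together give the exact depth.

**Corollary 1.** *For every $N$, the least depth at which the infimum of $J$ over threshold policies equals $J^*$ on all instances satisfying Assumption 1 is $N+1$. This is true for box policies designed for a given initial state. It is also true for policies with counts that must work from every initial state.*

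**Remark 2.** On a particular graph, let $h_G$ be the least depth satisfying Assumption 2. Theorem 1 applies at depth $h_G$, and Theorem 2 at depth $2h_G$. At any depth up to $h_G-2$, some node sees at most $N$ targets, so Theorem 3 applies. For a given initial state, the depth needed to handle all rates is thus determined within one hop on every graph.

## VII. Conclusions

Under Assumption 1, a team without memory, clocks or communication can approach the centralized optimum of persistent monitoring on any connected undirected graph by looking $N+1$ hops ahead. Looking farther does not improve the infimum, and looking less far can worsen it. With local agent counts, one policy achieves this from every initial state.

These results identify the information that a distributed controller needs. They do not give an efficient way to find the near-optimal loop, and our policies may need more rules and tighter tolerances as $\epsilon$ decreases. Two questions remain open: how the attainable cost depends on the number of thresholds, and whether the counts can be removed from Theorem 2.
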